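# A Short Proof of Soundness and Completeness for Regression with Sensing Actions and Partial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuan, Baral and Son defined a state-based regression function for planning with sensing actions, over Boolean fluents and STRIPS-like actions without conditional effects. Their main result is that this function is sound and complete with respect to progression in the 0-approximation. We give a short, self-contained proof of that result, with the same definitions and conclusions. The original completeness proof transforms a given plan until it can be regressed. We show instead that the states from which regression finds some plan are closed under one backward step, and completeness follows by a single structural induction. The same one-step facts show that the plan can be chosen without redundancy, relative to the actions of the problem, and that the associated search procedure is correct when run to exhaustion.

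## 1. Introduction and Motivation

### 1.1 Motivation

A planner can reason in two directions. *Progression* computes the states that an action leads to. *Regression* computes a subgoal that suffices, before the action, for a given goal to hold after it. A planner that searches by regression is justified by two facts: the plans it finds succeed under progression (soundness), and it finds a plan whenever progression admits one (completeness).

For STRIPS [Fikes and Nilsson 1971], a subgoal is a set of literals. Regression removes from it the effects of an action and adds the preconditions, and its relation to progression is classical [Pednault 1986]. Planners usually regress only through *relevant* actions, those that achieve part of the subgoal. A correct plan with a useless step may therefore fail to regress, and completeness can only promise some other plan for the same problem.

Tuan, Baral and Son [2004], cited below as TBS, extended this form of regression to sensing actions and conditional plans. They proved it sound (their Theorem 3.12) and complete (their Theorem 3.23) for the 0-approximation of Son and Baral [2001]. Most of the work lies in completeness, since a conditional plan can fail to regress in many ways. It may contain useless actions, useless sensing, branches that are never taken, or conditions of the wrong shape. TBS normalize the plan, rewrite its conditions, remove its redundancy, and then prove that the result regresses. This takes ten lemmas (3.17, 3.18, 3.21, 3.22 and 8.6–8.11), five of them proved by induction.

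*In this paper we prove the same theorem without characterizing the plans that can be regressed.* Call a state *covered* if regression finds a plan for it. We show that if all outcomes of an action in a state are covered, then so is that state. Goal states are covered, so this property travels backwards along any successful plan, whatever its shape, to the initial state.

The paper provides:

- proofs of soundness and completeness (Theorems 3.7 and 3.10) from two propositions about single actions and one lemma, with one structural induction for each theorem;
- a separate proof that the regression solution can be chosen so that none of its subplans over the given actions is a solution (Theorem 3.12); and
- a proof that the search procedure of TBS, run to exhaustion and allowed to use a stored plan in several branches, reaches every regressed subgoal (Theorem 4.1).

The first item does not depend on the other two. No result from the literature is assumed.

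### 1.2 Related Work

The closest work is TBS, together with its conference version [Tuan et al. 2004] and journal version [Tuan, Baral and Son 2006]. We know of no other proof of the theorem. The journal version avoids normalization by admitting only normalized plans, and to our knowledge it otherwise keeps the route through redundancy. We retain the unrestricted plans of TBS, and our detailed comparisons refer to that version.

The calculations for single actions are not new. Parts (i) of our Propositions 3.4 and 3.5 are Propositions 3.9 and 3.10 of TBS. Parts (ii) isolate calculations made inside their Lemmas 8.6, 8.8 and 3.21. We prove all four again. Our contribution is the observation that parts (ii), freed from any assumption about redundancy, already imply completeness.

Closing a set of solved states under backward steps is a standard idea in nondeterministic and partially observable planning [Cimatti et al. 2003; Rintanen 2002]. Skipping an action that supplies no needed literal is the backward justification of Fink and Yang [1992]. We write states as sets of literals, as do Tu, Son and Baral [2007] and Zhao and Shen [2011]. The latter prove, by induction on plans, that a Hoare calculus for the 0-approximation is complete. Their calculus has a consequence rule and no relevance condition, so it does not face the problem treated here.

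## 2. Background: The 0-Approximation for STRIPS-like Actions

The definitions of plans, progression and regression below are those of TBS. We change only the notation, writing a pair of disjoint sets $T,F$ of true and false fluents as the set of literals $T\cup\{\neg f\mid f\in F\}$.

### 2.1 Actions and Plans

Let $L$ be a set of literals and $X$ a set of fluents.

- $\neg L$ is the set of complements of the members of $L$, and $L$ is *consistent* if $L\cap\neg L=\emptyset$.
- $L|X$ is the set of literals of $L$ whose fluent belongs to $X$.
- $X$ is *known* in $L$ if $L$ contains $f$ or $\neg f$ for each $f\in X$.
- $BIN(X)$ consists of the $2^{|X|}$ sets obtained by choosing one of $f,\neg f$ for each $f\in X$.

A *planning problem* $P=\langle A,O,I,G\rangle$ has finite sets $A$ of fluents and $O$ of actions. The initial knowledge $I$ and the goal $G$ are consistent sets of literals. Each action $a$ has a consistent set $Pre_a$ of preconditions and is of one of two kinds.

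- A *non-sensing* action has a consistent set $E_a$ of effects, made up of its add list and the negations of its delete list.
- A *sensing* action has a set $Sens_a$ of fluents, none of which occurs in $Pre_a$.

**Definition 2.1 (Conditional Plan).** Plans are generated by

$$c::=[\,]\ \mid\ b\ \mid\ a;case(\varphi_1\to c_1,\dots,\varphi_n\to c_n)\ \mid\ c_1;c_2,$$

where $b\in O$ is non-sensing and $a\in O$ is sensing. The third form is a *case plan*. Its *conditions* $\varphi_i$ are conjunctions of literals, treated as sets. They must be mutually exclusive: no consistent set contains two of them.

**Example 1 (Opening a Door).** Let $I=\emptyset$ and $G=\{open\}$, with these actions.

| Action | Preconditions | Effects | Senses |
|---|---|---|---|
| $knock$ | none | $heard$ | |
| $unlock$ | $locked$ | $\neg locked$ | |
| $push$ | $\neg locked$ | $open$ | |
| $look$ | none | | $locked$ |

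One plan is $c_0=knock;\ look;\ case(locked\to unlock,\ \neg locked\to[\,]);\ push$. □

### 2.2 0-Approximation

A consistent set of literals is called an *a-state* when it describes what the agent knows, and a *p-state* when it describes a subgoal. For a p-state $\delta$, let $ext(\delta)$ be the set of a-states containing $\delta$. The symbol $\bot$ denotes failure. It is not an a-state, so it never belongs to $ext(\delta)$.

**Definition 2.2 (Transition Function).** An action $a$ is *executable* in an a-state $\sigma$ if $Pre_a\subseteq\sigma$. If it is not, $\Phi(a,\sigma)=\{\bot\}$. If it is, then

- $\Phi(a,\sigma)=\{(\sigma\setminus\neg E_a)\cup E_a\}$ for non-sensing $a$;
- $\Phi(a,\sigma)=\{\sigma\cup\nu\mid\nu\in BIN(U)\}$ for sensing $a$, where $U$ is the set of fluents of $Sens_a$ that do not occur in $\sigma$.

We call the members of $\Phi(a,\sigma)$ the *outcomes* of $a$ in $\sigma$.

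**Definition 2.3 (Extended Transition Function).** Let $\Phi^*(c,\bot)=\{\bot\}$. For an a-state $\sigma$:

- $\Phi^*([\,],\sigma)=\{\sigma\}$, and $\Phi^*(a,\sigma)=\Phi(a,\sigma)$ for non-sensing $a$.
- If $c=a;case(\varphi_1\to c_1,\dots,\varphi_n\to c_n)$, then $\Phi^*(c,\sigma)$ is a union over $\tau\in\Phi(a,\sigma)$. An a-state $\tau$ containing some $\varphi_i$ contributes $\Phi^*(c_i,\tau)$, and any other $\tau$ contributes $\{\bot\}$.
- $\Phi^*(c_1;c_2,\sigma)=\bigcup_{\tau\in\Phi^*(c_1,\sigma)}\Phi^*(c_2,\tau)$.

A plan $c$ is a *progression solution* of $P$ if $\Phi^*(c,I)\subseteq ext(G)$. The plan $c_0$ of Example 1 is one.

## 3. Regression and Its Relation to Progression

Regression returns a p-state or $\bot$. Whenever we say that a value of regression is contained in a set, we also assert that it is not $\bot$.

**Definition 3.1 (Regression, non-sensing action).** A non-sensing action $a$ is *applicable* in a p-state $\delta$ if

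$$\delta\cap E_a\neq\emptyset,\qquad \delta\cap\neg E_a=\emptyset,\qquad \delta\cap\neg Pre_a\subseteq E_a .$$

In that case $Regress(a,\delta)=(\delta\setminus E_a)\cup Pre_a$. Otherwise $Regress(a,\delta)=\bot$.

The first condition is relevance. The second says that $a$ destroys no part of $\delta$, and the third makes the result consistent.

**Definition 3.2 (Regression, sensing action).** Let $a$ be a sensing action and $\emptyset\ne X\subseteq Sens_a$. The action is *strongly applicable* in a set $\Delta'$ of p-states, with *sensed set* $X$, if

- $\Delta'=\{\kappa\cup\nu\mid\nu\in BIN(X)\}$ for a p-state $\kappa$ in which no fluent of $X$ occurs;
- $Sens_a$ is known in every member of $\Delta'$; and
- every member of $\Delta'$ is disjoint from $\neg Pre_a$.

It is *applicable* in a set of p-states $\Delta=\{\delta_1,\dots,\delta_n\}$ if $Sens_a$ is known in every $\delta_i$, and there are $\delta_i'\supseteq\delta_i$ such that $a$ is strongly applicable in $\{\delta'_1,\dots,\delta'_n\}$. In that case, with $X$ the sensed set,

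$$Regress(a,\Delta)=Pre_a\cup\bigcup_{i=1}^n\delta_i|(A\setminus X).$$

Otherwise $Regress(a,\Delta)=\bot$.

The first two items are what TBS call *properness*: the members know $Sens_a$, realize each assignment to $X$ exactly once, and agree outside $X$.

**Observation 3.3 (Sensed Set).** Since $X$ is known in $\delta_i$, we have $\delta_i|X=\delta'_i|X$. Hence

$$\{\delta|X\ :\ \delta\in\Delta\}=BIN(X).\tag{1}$$

Outside $X$, every $\delta_i$ lies within the consistent set $\kappa$. So $X$ is exactly the set of fluents that occur with both signs in $\bigcup_i\delta_i$, and it does not depend on the choice of the $\delta'_i$. Also, $Regress(a,\Delta)$ lies within the consistent set $Pre_a\cup\kappa$. It is therefore a well-defined p-state. □

### 3.1 Soundness Result

The next two propositions compare $Regress$ with $\Phi$ on one action. Their first parts give soundness, and their second parts will give completeness.

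**Proposition 3.4 (Non-sensing action).** *Let $a$ be a non-sensing action, $\sigma$ an a-state and $\delta$ a p-state.*

*(i) If $Regress(a,\delta)\subseteq\sigma$, then $\Phi(a,\sigma)\subseteq ext(\delta)$.*

*(ii) If $\Phi(a,\sigma)\subseteq ext(\delta)$, then $\delta\subseteq\sigma$ or $Regress(a,\delta)\subseteq\sigma$.*

**Proof.** See the Appendix.

**Proposition 3.5 (Sensing action).** *Let $a$ be a sensing action and $\sigma$ an a-state.*

*(i) If $Regress(a,\Delta)\subseteq\sigma$, then every $\tau\in\Phi(a,\sigma)$ is an a-state containing a member of $\Delta$.*

*(ii) Suppose that $a$ is executable in $\sigma$ and $Sens_a$ is not known in $\sigma$. For each $\tau\in\Phi(a,\sigma)$, let $\tau|Sens_a\subseteq\delta_\tau\subseteq\tau$. Then*

$$Regress(a,\{\delta_\tau\mid\tau\in\Phi(a,\sigma)\})\subseteq\sigma,$$

*with equality if $\delta_\tau=\tau$ for all $\tau$.*

**Proof.** See the Appendix.

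Informally, the second parts say that an action which has been executed can be either skipped or regressed. We now pass from actions to plans.

**Definition 3.6 (Extended Regression Function).** Let $Regress^*(c,\bot)=\bot$. For a p-state $\delta$:

- $Regress^*([\,],\delta)=\delta$, and $Regress^*(a,\delta)=Regress(a,\delta)$ for non-sensing $a$.
- If $c=a;case(\varphi_1\to c_1,\dots,\varphi_n\to c_n)$, then
$$Regress^*(c,\delta)=Regress\big(a,\{Regress^*(c_i,\delta)\cup\varphi_i\mid 1\le i\le n\}\big).$$
The value is $\bot$ if some $Regress^*(c_i,\delta)$ is $\bot$ or one of the unions is inconsistent.
- $Regress^*(c_1;c_2,\delta)=Regress^*(c_1,Regress^*(c_2,\delta))$.

A plan $c$ is a *regression solution* of $P$ if $Regress^*(c,G)\subseteq I$.

**Theorem 3.7 (Soundness of Regression).** *For every plan $c$, p-state $\delta$ and a-state $\sigma$, if $Regress^*(c,\delta)\subseteq\sigma$ then $\Phi^*(c,\sigma)\subseteq ext(\delta)$. In particular, every regression solution of $P$ is a progression solution of $P$.*

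**Proof.** See the Appendix.

### 3.2 Completeness Result

The literal converse of Theorem 3.7 is false.

**Example 2 (Opening a Door, continued).** Regress $G$ through $c_0$. The action $push$ gives $\{\neg locked\}$, and the case plan then gives $\emptyset$. Since $knock$ is not applicable in $\emptyset$, we get $Regress^*(c_0,G)=\bot$. □

The completeness theorem is therefore stated with the following two notions. We treat ";" as associative with unit $[\,]$, which changes neither $\Phi^*$ nor $Regress^*$.

**Definition 3.8 (Equivalent and Normalized Plans).** Plans $c$ and $c'$ are *equivalent with respect to* $(\sigma,\delta)$ if $\Phi^*(c,\sigma)$ and $\Phi^*(c',\sigma)$ are both contained in $ext(\delta)$. A plan is *normalized* if it is one of the following:

- $[\,]$;
- $a;c$, with $a$ non-sensing and $c$ normalized;
- a case plan whose branches are all normalized.

Say that a normalized plan $c$ *covers* an a-state $\sigma$ if $Regress^*(c,G)\subseteq\sigma$. Let $W$ be the set of a-states covered by some normalized plan. The following lemma is the key step.

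**Lemma 3.9 (Backward Step).** *For every action $a\in O$ and a-state $\sigma$, if $\Phi(a,\sigma)\subseteq W$ then $\sigma\in W$.*

**Proof.** See the Appendix.

**Theorem 3.10 (Completeness of Regression).** *For every progression solution $c$ of a planning problem $P=\langle A,O,I,G\rangle$, some normalized regression solution of $P$ is equivalent to $c$ with respect to $(I,G)$.*

**Proof.** See the Appendix.

**Example 3 (Opening a Door, continued).** Follow the execution of $c_0$ backwards. The final state $\{heard,\neg locked,open\}$ is covered by $[\,]$. Hence $\{heard,\neg locked\}$ is covered by $push$, and $\{heard,locked\}$ by $unlock;push$. These are the two outcomes of $look$ in $\{heard\}$, which is thus covered by

$$c'=look;\ case(locked\to unlock;push,\ \ \neg locked\to push).$$

Since $Regress^*(c',G)=\emptyset$, the same plan covers $I$, and $knock$ is skipped. □

This settles the main result. TBS also describe the plan obtained as free of redundancy, although their Theorem 3.23 does not say so. That property can be added afterwards.

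**Definition 3.11 (Subplan and Redundancy).** A *subplan* of $c$ is a plan obtained from $c$ by one or more of these operations:

- deleting an occurrence of a non-sensing action, a case plan or a branch;
- replacing a sensing action $a$ by a sensing action $a'$ with $Pre_{a'}=Pre_a$ and $Sens_{a'}\subsetneq Sens_a$.

Like all plans, subplans are understood to use only actions of $O$. A progression solution is *redundant* if one of its subplans is also a progression solution.

**Theorem 3.12 (Completeness without Redundancy).** *The regression solution in Theorem 3.10 can be chosen so that it is not redundant.*

**Proof.** See the Appendix.

## 4. Conditional Planning by Regression

The planner of TBS maintains a set $N$ of pairs $\langle c,\delta\rangle$, each consisting of a plan and a p-state. Write $N_s$ for the set of p-states occurring in $N$. We make two points of interpretation explicit: the search continues after printing a solution, and one stored pair may serve in several branches.

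**Algorithm Solve($P$).** Start with $N=\{\langle[\,],G\rangle\}$. While one of the following rules produces a pair whose second component is neither $\bot$ nor in $N_s$, add that pair to $N$.

(a) From $\langle c,\delta\rangle\in N$ and a non-sensing action $a$, produce $\langle a;c,\ Regress(a,\delta)\rangle$.

(b) Take a sensing action $a$, a non-empty $X\subseteq Sens_a$, and a consistent $\varphi$ in which no fluent of $X$ occurs. List the sets $\varphi\cup\nu$, for $\nu\in BIN(X)$, as $\varphi_1,\dots,\varphi_n$. From pairs $\langle c_i,\delta_i\rangle\in N$ with each $\delta_i\cup\varphi_i$ consistent, produce
$$\big\langle a;case(\varphi_1\to c_1,\dots,\varphi_n\to c_n),\ Regress(a,\{\delta_i\cup\varphi_i\mid 1\le i\le n\})\big\rangle .$$

Print the plan of every pair $\langle c,\delta\rangle\in N$ with $\delta\subseteq I$. If the loop ends with nothing printed, report NO SOLUTION.

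**Theorem 4.1.** *Solve($P$) terminates, and every $\langle c,\delta\rangle\in N$ satisfies $Regress^*(c,G)=\delta$. On termination, $N_s$ contains every p-state of the form $Regress^*(c,G)$. Consequently, for each regression solution the algorithm prints a plan with the same regressed p-state, and it reports NO SOLUTION exactly when $P$ has no regression solution.*

**Proof.** See the Appendix.

## 5. Conclusion and Future Work

For STRIPS-like actions under the 0-approximation, completeness of state-based regression reduces to a statement about one action: a state is covered whenever all outcomes of some action in it are covered. The given plan serves only to guide an induction. It does not have to be normalized, rewritten or made irredundant first.

The induction uses nothing about regression beyond Lemma 3.9 and the inclusion $ext(G)\subseteq W$. For a regression operator that handles conditional effects or static causal laws, an analogue of that lemma would therefore be the statement to prove. We have not treated those languages.

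## APPENDIX

**Proposition 3.4 (Non-sensing action).**

*Proof.* By Definition 2.2, $\Phi(a,\sigma)\subseteq ext(\delta)$ means that $Pre_a\subseteq\sigma$ and $\delta\subseteq(\sigma\setminus\neg E_a)\cup E_a$. Since $E_a$ is consistent, this is equivalent to

$$\delta\cap\neg E_a=\emptyset\quad\text{and}\quad(\delta\setminus E_a)\cup Pre_a\subseteq\sigma.\tag{2}$$

(i) By Definition 3.1, $Regress(a,\delta)\subseteq\sigma$ gives both halves of (2).

(ii) Assume (2). If $\delta\cap E_a=\emptyset$, then $\delta\subseteq\sigma$. Otherwise the first two conditions for applicability hold. So does the third, because $\delta\setminus E_a$ and $Pre_a$ both lie in the consistent set $\sigma$. Now (2) gives $Regress(a,\delta)\subseteq\sigma$. □

**Proposition 3.5 (Sensing action).**

*Proof.* (i) The action is executable, since $Pre_a\subseteq Regress(a,\Delta)\subseteq\sigma$. Let $\tau$ be an outcome. The sensed set $X\subseteq Sens_a$ is known in $\tau$, so (1) gives $\delta\in\Delta$ with $\delta|X=\tau|X$. The remaining literals of $\delta$ lie in $Regress(a,\Delta)\subseteq\sigma\subseteq\tau$. Thus $\delta\subseteq\tau$.

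(ii) We have $\Phi(a,\sigma)=\{\sigma\cup\nu\mid\nu\in BIN(U)\}$, where $U\neq\emptyset$ is as in Definition 2.2. The set $Sens_a$ is known in every outcome. Every outcome contains $Pre_a$, and so is disjoint from $\neg Pre_a$. Hence $a$ is strongly applicable in $\Phi(a,\sigma)$, with $\kappa=\sigma$ and sensed set $U$.

Since $\delta_\tau\subseteq\tau$ and $Sens_a$ is known in $\delta_\tau$, the action is applicable in the set of the $\delta_\tau$. The regressed p-state is the union of $Pre_a\subseteq\sigma$ with the sets

$$\delta_\tau|(A\setminus U)\ \subseteq\ \tau|(A\setminus U)\ =\ \sigma .$$

Both claims follow. □

**Theorem 3.7 (Soundness of Regression).**

*Proof.* We use induction on the structure of $c$, for all $\delta$ and $\sigma$. Assume $Regress^*(c,\delta)\subseteq\sigma$.

- For $c=[\,]$ the claim is immediate, and for a non-sensing action it is Proposition 3.4(i).
- Let $c=a;case(\varphi_1\to c_1,\dots,\varphi_n\to c_n)$. By Proposition 3.5(i), each $\tau\in\Phi(a,\sigma)$ contains $Regress^*(c_i,\delta)\cup\varphi_i$ for some $i$. So $\tau$ takes branch $i$, and $\Phi^*(c_i,\tau)\subseteq ext(\delta)$ by induction.
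- Let $c=c_1;c_2$ and $\rho=Regress^*(c_2,\delta)$, which cannot be $\bot$. By induction, $\Phi^*(c_1,\sigma)\subseteq ext(\rho)$, and $\Phi^*(c_2,\tau)\subseteq ext(\delta)$ for every $\tau\in ext(\rho)$. □

**Lemma 3.9 (Backward Step).**

*Proof.* Since $\bot\notin W$, the action $a$ is executable in $\sigma$. For each outcome $\tau$, choose a normalized plan $c_\tau$ with $\rho_\tau:=Regress^*(c_\tau,G)\subseteq\tau$.

- Suppose $a$ is non-sensing, with outcome $\tau$. By Proposition 3.4(ii), $\rho_\tau\subseteq\sigma$ or $Regress(a,\rho_\tau)\subseteq\sigma$. So $c_\tau$ or $a;c_\tau$ covers $\sigma$.
- Suppose $a$ is sensing and $Sens_a$ is known in $\sigma$. Then $\{\sigma\}=\Phi(a,\sigma)\subseteq W$.
- Suppose $a$ is sensing and $Sens_a$ is not known in $\sigma$. The sets $\varphi_\tau=\tau|Sens_a$ are distinct members of $BIN(Sens_a)$, hence mutually exclusive. Therefore
$$c=a;case(\varphi_\tau\to c_\tau\ :\ \tau\in\Phi(a,\sigma))$$
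is a normalized plan. Put $\delta_\tau=\rho_\tau\cup\varphi_\tau$, so that $\tau|Sens_a\subseteq\delta_\tau\subseteq\tau$. By Definition 3.6 and Proposition 3.5(ii),
$$Regress^*(c,G)=Regress(a,\{\delta_\tau\mid\tau\in\Phi(a,\sigma)\})\subseteq\sigma .$$
So $c$ covers $\sigma$. □

**Theorem 3.10 (Completeness of Regression).**

*Proof.* We show, by induction on the structure of an arbitrary plan $c$, that

$$\Phi^*(c,\sigma)\subseteq W\ \text{ implies }\ \sigma\in W,\tag{3}$$

where $\sigma$ is an a-state or $\bot$. For $\sigma=\bot$ the hypothesis is false. So let $\sigma$ be an a-state with $\Phi^*(c,\sigma)\subseteq W$.

- For $c=[\,]$ the claim is immediate, and for a non-sensing action it is Lemma 3.9.
- Let $c=a;case(\varphi_1\to c_1,\dots,\varphi_n\to c_n)$. Since $\bot\notin W$, each $\tau\in\Phi(a,\sigma)$ takes some branch $i$, and $\Phi^*(c_i,\tau)\subseteq W$. By induction $\tau\in W$. Lemma 3.9 now gives $\sigma\in W$.
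- Let $c=c_1;c_2$. Each $\tau\in\Phi^*(c_1,\sigma)$ satisfies $\Phi^*(c_2,\tau)\subseteq W$, so $\tau\in W$ by the induction hypothesis for $c_2$. The hypothesis for $c_1$ then gives $\sigma\in W$.

The empty plan covers every member of $ext(G)$. So if $c$ is a progression solution, then $\Phi^*(c,I)\subseteq ext(G)\subseteq W$, and (3) gives $I\in W$. This says that $P$ has a normalized regression solution $c'$. By Theorem 3.7, $\Phi^*(c',I)\subseteq ext(G)$, so $c'$ is equivalent to $c$ with respect to $(I,G)$. □

The proof of the main result ends here. The two remaining proofs concern the supplements.

**Theorem 3.12 (Completeness without Redundancy).**

*Proof.* Call a normalized plan *explicit* if, in each of its case plans $a;case(\dots)$, the set $Sens_a$ is known in every condition. Let the *size* of a plan count $1$ for each branch, $1$ for each occurrence of a non-sensing action, and $1+|Sens_a|$ for each occurrence of a sensing action $a$. Every subplan of an explicit plan is explicit and has smaller size.

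Call $c$ *minimal for* $\sigma$ if it has least size among the explicit plans with $\Phi^*(c,\sigma)\subseteq ext(G)$. The constructions in Lemma 3.9 preserve explicitness, so that lemma and Theorem 3.10 hold with "explicit" in place of "normalized". Hence a plan minimal for $I$ exists, and it is not redundant. It remains to show that it is a regression solution.

We prove by induction on size that $Regress^*(c,G)\subseteq\sigma$ whenever $c$ is minimal for $\sigma$.

- If $c=[\,]$, then $G\subseteq\sigma$.
- Let $c=a;c_1$ with $a$ non-sensing and $\Phi(a,\sigma)=\{\tau\}$. Then $c_1$ is minimal for $\tau$, so $\rho:=Regress^*(c_1,G)\subseteq\tau$. If $\rho\subseteq\sigma$, the smaller plan $c_1$ would succeed from $\sigma$ by Theorem 3.7. Hence Proposition 3.4(ii) gives $Regress(a,\rho)\subseteq\sigma$.
- Let $c$ be a case plan with sensing action $a$. Each outcome takes exactly one branch. Each branch is taken by some outcome, since otherwise it could be deleted. It is taken by only one, since distinct outcomes differ on $Sens_a$ and $c$ is explicit.

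  The branches can thus be written $\varphi_\tau\to c_\tau$, where $\tau|Sens_a\subseteq\varphi_\tau\subseteq\tau$ and $c_\tau$ is minimal for $\tau$. If $Sens_a$ were known in $\sigma$, the only outcome would be $\sigma$, and the smaller plan $c_\sigma$ would succeed from $\sigma$. So Proposition 3.5(ii) applies to the sets $\delta_\tau=Regress^*(c_\tau,G)\cup\varphi_\tau$, which satisfy $\delta_\tau\subseteq\tau$ by induction. It gives $Regress^*(c,G)\subseteq\sigma$. □

**Theorem 4.1.**

*Proof.* Each iteration adds a new p-state, and there are only $3^{|A|}$ of them. The equation $Regress^*(c,G)=\delta$ holds for the initial pair, and both rules preserve it by Definition 3.6.

Consider $N$ on termination. Since $G\in N_s$, it suffices to show that $\delta\in N_s$ and $\rho=Regress^*(c,\delta)\ne\bot$ imply $\rho\in N_s$. We use induction on the structure of $c$. The empty plan is trivial, a non-sensing action is handled by rule (a), and a composition by two uses of the induction hypothesis.

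Let $c=a;case(\varphi_1\to c_1,\dots,\varphi_n\to c_n)$. By induction, every $Regress^*(c_i,\delta)$ is in $N_s$. Regard $\rho$ as an a-state. By Proposition 3.5(i), every $\tau\in\Phi(a,\rho)$ contains a member of $N_s$.

By Definition 3.2, no fluent of the sensed set occurs in $\rho$, since none occurs in $Pre_a$. Hence the set $U$ of fluents of $Sens_a$ not occurring in $\rho$ is non-empty. Apply rule (b) with $\varphi=\rho$ and $X=U$. Its conditions are exactly the outcomes $\tau\in\Phi(a,\rho)$, and for each we choose a stored p-state contained in $\tau$. The rule produces the p-state $Regress(a,\Phi(a,\rho))$, which equals $\rho$ by Proposition 3.5(ii). As the loop has ended, $\rho\in N_s$. □
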